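# FREEZE THE DRIFT: A SHORT PROOF OF THE STATIONARY BIAS EXPANSION FOR LOCALIZED TAMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Taming keeps a Langevin chain stable under superlinear drift, but it can shift the invariant law. For Relative-Growth Localized Taming (RELTA), a recent theorem identifies this shift. A stabilizer of order one contributes to the leading stationary bias, and a stabilizer of any higher order does not. We give a shorter, self-contained proof, for every real order $p\ge1$ and with the same coefficients. Once the gradient is drawn, one step of the chain acts on polynomials as the exponential of a constant-coefficient operator. The Euler coefficient comes from the square of this operator, and the stabilization coefficient from the slope of the denominator at zero. No moment tensors are computed, and one compactness argument replaces separate tightness and uniform-integrability steps. We also show that two of the original hypotheses can be deleted.

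## 1 INTRODUCTION

Explicit Langevin updates can diverge when the gradient grows faster than linearly (Hutzenthaler et al., 2011). RELTA (Zhou and Chen, 2026b) prevents this by dividing the stochastic gradient by a state-dependent factor. It is the case $p=2$ of

$$X_{n+1}=X_n-\lambda\frac{H(X_n,Z_{n+1})}{D_\lambda(X_n)}+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad D_\lambda=\big(1+(K\lambda S)^p\big)^{1/p},\tag{1}$$

where $p\ge1$, $K,r>0$ and $S(x)=[\|x\|^{2r}-s_0]_+$.

The main theorem of Anonymous (2027, Theorem 2), which we call the *source*, compares the invariant law $\pi_\lambda$ of (1) with the target $\pi_\beta$:

$$\pi_\lambda(f)-\pi_\beta(f)=\lambda\big(C_{\rm E}(f)+\mathbf 1_{\{p=1\}}C_{\rm S}(f)\big)+o(\lambda).$$

Its proof expands the first four moment tensors of the increment and contracts them with the derivatives of a Poisson solution. It then obtains weak convergence of $\pi_\lambda$ from a Lyapunov theorem, and extends this convergence to unbounded functions by uniform integrability.

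We simplify both parts. First, we hold the drift fixed and average over the Gaussian noise exactly. This gives a finite exponential series that is already sorted by powers of $\lambda$. Second, we take limits of the measures $W\pi_\lambda$, where $W$ is the weight in the theorem's hypotheses. This treats bounded and unbounded functions together, without appeal to the Lyapunov theorem.

The new argument consists of Propositions 1–3 and one integration. For completeness we also prove the source's stability theorem, and we justify an integrability step that it leaves implicit. No result of the source is used.

## 2 RELATED WORK

**Stationary error expansions.** Step-size expansions of the weak error go back to Talay and Tubaro (1990). Mattingly et al. (2010) derive stationary error bounds and expansions on the torus from the Poisson equation, and Vollmer et al. (2016) apply this method to stochastic gradients. Like the source, we use their Poisson-equation step. Ye et al. (2026) identify the leading coefficient of untamed stochastic-gradient Langevin dynamics for Lipschitz observables. They assume a bounded Hessian, which excludes the present setting.

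**Localized stabilization.** Zhou and Chen (2026a) bound the stationary bias of localized taming by Euler, envelope and stochastic-gradient residuals. Zhou and Chen (2026b) introduce RELTA and prove moment and Wasserstein bounds. The source is the closest earlier work, and it contains the only previous proof of the expansion for (1) known to us. The two theorems below are due to the source. Our proof of the drift inequality follows the source and Zhou and Chen (2026b).

**Frozen generators and contraction.** Freezing the coefficients of the generator is a classical device in the analysis of Euler schemes; see, for example, Bally and Talay (1996). Exponentials of minibatch generators appear in Chen et al. (2015). Our construction of the invariant law adapts the minimization argument for strict contractions associated with Edelstein (1962). These tools are standard. Our contribution is the shorter proof obtained from them.

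## 3 ONE STEP AS AN EXPONENTIAL

Let $\pi_\beta(dx)\propto e^{-\beta U(x)}dx$ on $\mathbb R^d$, and put $h=\nabla U$. In (1), the sequences $(Z_n)$ and $(\xi_n)$ are i.i.d. and independent of each other, with $\xi_n\sim\mathcal N(0,I_d)$. We fix $p$ and write $R_\lambda$ for the transition kernel. Set

$$V(x)=1+\|x\|^2,\qquad I(x)=\langle x,h(x)\rangle,\qquad Q(x)=\mathbb E\|H(x,Z)\|^2,\qquad M_2(x)=\mathbb E[H(x,Z)H(x,Z)^\top].$$

### 3.1 THE FROZEN GENERATOR

The target diffusion has generator $L=\beta^{-1}\Delta-\langle h,\nabla\rangle$. For a constant vector $v$, define

$$L_v=\beta^{-1}\Delta-\langle v,\nabla\rangle .$$

**Proposition 1 (Exponential formula).** *For every polynomial $P$, all $x,v\in\mathbb R^d$ and all $\lambda\ge0$,*

$$\mathbb E\,P\big(x-\lambda v+\sqrt{2\lambda/\beta}\,\xi\big)=\sum_{j\ge0}\frac{\lambda^j}{j!}L_v^jP(x).\tag{2}$$

Since $L_v$ lowers degrees, the sum stops at $j=\deg P$. Conditionally on $Z$, a step of (1) from $x$ has this form with $v=H(x,Z)/D_\lambda(x)$.

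### 3.2 THE TWO COEFFICIENTS

Squaring $L_v$ and averaging over $v=H(x,Z)$ gives the source's Euler operator:

$$A_{\rm E}\varphi(x):=\tfrac12\,\mathbb E\big[L_{H(x,Z)}^2\varphi(x)\big]=\Big(\tfrac12M_2:\nabla^2\varphi-\beta^{-1}\langle h,\nabla\Delta\varphi\rangle+\tfrac1{2\beta^2}\Delta^2\varphi\Big)(x).\tag{3}$$

The stabilization operator is

$$A_{\rm S}\varphi:=KS\langle h,\nabla\varphi\rangle .$$

The order $p$ enters through one fact. The right derivative of $a\mapsto(1+a^p)^{1/p}$ at zero is $1$ for $p=1$ and $0$ for $p>1$. Hence, at each fixed $x$,

$$1-D_\lambda^{-1}=\mathbf 1_{\{p=1\}}K\lambda S+o(\lambda).\tag{4}$$

## 4 THEORY

Appendix A lists Assumptions A1–A4 with the source's numbering and contains the proofs. We begin with the existence of $\pi_\lambda$.

**Theorem 1 (Stability).** *Assume A1–A2 and $K>C_Q$. There are $\lambda_0,c,C>0$ such that, for $0<\lambda\le\lambda_0$,*

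$$R_\lambda V\le(1-c\lambda)V+C\lambda.\tag{5}$$

*From any starting point, $\sup_n\mathbb EV(X_n)\le V(X_0)+C/c$. There is exactly one invariant law $\pi_\lambda$, and $\pi_\lambda(V)\le C/c$.*

The next two results hold for any family of invariant laws with the stated moment bound. Their proofs do not use Theorem 1.

**Proposition 2 (Weighted consistency).** *Assume A1 and A3(b,c). Let $W\ge V$ be continuous, with $\sup_{0<\lambda\le\lambda_0}\pi_\lambda(W)<\infty$. Then $\pi_\lambda(g)\to\pi_\beta(g)$ as $\lambda\downarrow0$, for every continuous $g$ that is $o(W)$ at infinity.*

With $W=V$, this gives weak convergence and convergence of $\pi_\lambda(\|\cdot\|)$. Together these are equivalent to convergence in the Wasserstein distance $W_1$ (Villani, 2009, Theorem 6.9), which recovers the source's consistency result.

**Theorem 2 (Leading stationary bias).** *Assume A1, A2, A3(b,c) and A4. Let $f\in\mathcal F$ have Poisson solution $\phi$, and set*

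$$C_{\rm E}(f)=-\pi_\beta(A_{\rm E}\phi),\qquad C_{\rm S}(f)=-\pi_\beta(A_{\rm S}\phi).$$

*Then, as $\lambda\downarrow0$,*

$$\pi_\lambda(f)-\pi_\beta(f)=\begin{cases}\lambda\big(C_{\rm E}(f)+C_{\rm S}(f)\big)+o(\lambda),&p=1,\\[2pt] \lambda C_{\rm E}(f)+o(\lambda),&p>1.\end{cases}\tag{6}$$

The irreducibility hypothesis A3(a) is never used. Appendix B, which is not needed for the results above, shows that A3(c) can also be deleted from Theorem 2. It further shows that the source's remainder hypothesis follows from moment bounds of all orders.

## 5 DISCUSSION AND CONCLUSION

Table 1 compares the two proofs.

Table 1: The steps leading to (6).

| Step | Source | Here |
|---|---|---|
| One-step coefficients | Four moment tensors and their contractions | Three terms of $e^{\lambda L_v}$ |
| Limit of the coefficients | Lyapunov bound, tightness, weak limit, uniform integrability | One limit of $W\pi_\lambda$ |
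| Existence and uniqueness of $\pi_\lambda$ | Krylov–Bogoliubov and $\psi$-irreducibility | One strict contraction inequality |
| Drift inequality, use of A3(b), Poisson step | Direct | Unchanged |

The proof also explains why the threshold lies at $p=1$. Take any denominator $\Phi(K\lambda S)$, where $\Phi\ge1$, $\Phi(0)=1$ and $\Phi$ has a right derivative at zero. If the hypotheses of Theorem 2 hold for the resulting chain, the same argument gives the leading coefficient $C_{\rm E}(f)+\Phi'(0)C_{\rm S}(f)$.

As in the source, regularity of the Poisson solution is a hypothesis, and no rate is claimed for the $o(\lambda)$ term.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently reviewed or machine-checked.

## A THEORY DETAILS AND PROOFS

### A.1 ASSUMPTIONS AND NOTATION

For a weight $W$, write $\|g\|_W=\sup_x|g(x)|/W(x)$.

**Assumption A1 (oracle).** We have $\mathbb EH(x,Z)=h(x)$, and $Q$ is locally bounded. Almost surely $H(\cdot,Z)$ is continuous, with an integrable envelope on each compact set. In particular, $h$ is continuous and $R_\lambda$ is Feller.

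**Assumption A2 (growth).** There are $c_I,C_Q>0$ such that, outside some ball,

$$I\ge c_IV(1+S),\qquad Q\le C_Q\,I\,S.$$

**Assumption A3 (identification).**

(a) For small $\lambda$, the chain is $\psi$-irreducible and aperiodic.

(b) The target diffusion has $\pi_\beta$ as its only invariant law. Any probability measure $\mu$ with $\mu(V)<\infty$ and $\mu(L\psi)=0$ for all $\psi\in C_c^\infty$ equals $\pi_\beta$.

(c) For each $\psi\in C_c^\infty$, $\ \|\lambda^{-1}(R_\lambda\psi-\psi)-L\psi\|_V\to0$ as $\lambda\downarrow0$.

**Assumption A4 (observables).** For each $f$ in a class $\mathcal F$, the following hold.

(a) The equation $L\phi=f-\pi_\beta(f)$ has a solution $\phi\in C^4$. Its derivatives through order four, and $\mathbb E\|H(x,Z)\|^4$, grow at most polynomially.

(b) Some polynomial weight $W\ge V$ satisfies $\sup_{0<\lambda\le\lambda_0}\pi_\lambda(W)<\infty$. The functions $A_{\rm E}\phi$ and $A_{\rm S}\phi$ are continuous and $o(W)$ at infinity.

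(c) The sum $\mathcal E_\lambda$ of the Taylor and denominator remainders satisfies $\|\mathcal E_\lambda\|_W=o(\lambda^2)$.

The source specifies the remainders in (c) by reference to its proof, so we spell them out. Let $T_x$ be the degree-four Taylor polynomial of $\phi$ at $x$. One error arises from replacing $R_\lambda\phi(x)$ by $R_\lambda T_x(x)$. The others arise from dropping the terms of $R_\lambda T_x(x)$ beyond order $\lambda^2$, including those produced by $D_\lambda$. Their sum is

$$\mathcal E_\lambda(x)=R_\lambda\phi(x)-\big[R_\lambda T_x(x)\big]_2,\tag{7}$$

where $[\,\cdot\,]_2$ denotes the expansion through order $\lambda^2$ at fixed $x$. Proposition 3 proves that this expansion exists and computes it.

As usual, a polynomial weight is one comparable to $V^k$ for some real $k\ge1$, so we may take $W=V^k$. This form is used only in Lemma 1, to prove that $\phi$ is $\pi_\lambda$-integrable. The source takes that integrability for granted. Under the same convention, Lemma 1 can be skipped and $W$ can be any continuous function with $W\ge V$.

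### A.2 EXPONENTIAL FORMULA AND STABILITY

*Proof of Proposition 1.* The function $e_\theta(y)=e^{\langle\theta,y\rangle}$ satisfies $L_ve_\theta=\kappa e_\theta$, where $\kappa=\|\theta\|^2/\beta-\langle v,\theta\rangle$. With $e_\theta$ in place of $P$, both sides of (2) therefore equal $e^{\lambda\kappa}e_\theta(x)$. Comparing coefficients of $\theta^\alpha$ proves (2) for each monomial $y^\alpha$. □

*Proof of Theorem 1.* Take $c=c_I$ and $\lambda_0=\min\{1/K,1/c\}$. Formula (2) with $P=V$ gives

$$R_\lambda V=V+\frac{2d\lambda}{\beta}-\frac{\lambda}{D_\lambda}\Big(2I-\frac{\lambda Q}{D_\lambda}\Big).$$

We have $K\lambda S\le D_\lambda\le1+S$. Outside the ball of A2, it follows that $\lambda Q/D_\lambda\le I$ and $I/D_\lambda\ge cV$. Inside the ball, $I$, $Q$ and $V$ are bounded. This proves (5) for some $C\ge c$.

By (5), $R_\lambda$ preserves the set of laws $\{\mu:\mu(V)\le M\}$ whenever $M\ge C/c$. This gives the bound on $\mathbb EV(X_n)$.

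Now let $\mu\ne\nu$ be probability measures. Because of the Gaussian noise, the measures $(\mu-\nu)^\pm R_\lambda$ have everywhere positive densities $u_\pm$. Hence

$$\|\mu R_\lambda-\nu R_\lambda\|_{\rm TV}=\int|u_+-u_-|<\int(u_++u_-)=\|\mu-\nu\|_{\rm TV}.\tag{8}$$

So there is at most one invariant law. By the Feller property, the functional

$$J(\mu)=\|\mu R_\lambda-\mu\|_{\rm TV}=\sup_{g\in C_b,\ |g|\le1}\mu(R_\lambda g-g)$$

is weakly lower semicontinuous. It thus has a minimizer $\mu$ on the nonempty weakly compact set $\{\mu:\mu(V)\le C/c\}$. This minimizer is invariant, since otherwise (8) would give $J(\mu R_\lambda)<J(\mu)$. □

### A.3 STATIONARY CONSISTENCY

We use Helly's selection theorem: every sequence of positive measures on $\mathbb R^d$ with bounded masses has a subsequence that converges to a finite positive measure against all continuous functions vanishing at infinity.

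*Proof of Proposition 2.* Let $\lambda_n\downarrow0$. Apply the selection theorem to $W\pi_{\lambda_n}$, and write the limit as $W\mu$. Testing against $g/W$ shows that, along the subsequence,

$$\pi_{\lambda_n}(g)\to\mu(g)\qquad\text{for every continuous }g=o(W).$$

The choice $g=1$ shows that $\mu$ is a probability measure. Also $\mu(V)\le\mu(W)<\infty$. For $\psi\in C_c^\infty$, invariance and A3(c) give

$$|\pi_\lambda(L\psi)|\le\big\|\lambda^{-1}(R_\lambda\psi-\psi)-L\psi\big\|_V\;\pi_\lambda(W)\longrightarrow0 .$$

Thus $\mu(L\psi)=0$, and $\mu=\pi_\beta$ by A3(b). Since the sequence $(\lambda_n)$ was arbitrary, the claim follows. □

### A.4 STATIONARY WEAK BIAS

Write $A=A_{\rm E}+\mathbf 1_{\{p=1\}}A_{\rm S}$.

**Proposition 3 (One-step coefficients).** *Under A1 and A4(a), at each fixed $x$,*

$$R_\lambda T_x(x)=\phi(x)+\lambda L\phi(x)+\lambda^2A\phi(x)+o(\lambda^2).$$

*Proof.* Put $G=H(x,Z)/D_\lambda(x)$. Apply (2) with $P=T_x$ and $v=G$, and average over $Z$:

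$$R_\lambda T_x(x)=\sum_{j=0}^4\frac{\lambda^j}{j!}\,\mathbb E\big[L_G^jT_x(x)\big].\tag{9}$$

Since $H$ has four moments, each expectation is a polynomial in $D_\lambda(x)^{-1}\in(0,1]$ with finite coefficients independent of $\lambda$. The terms $j=3,4$ are therefore $O(\lambda^3)$. The other terms involve at most four derivatives at $x$, so $T_x$ may be replaced by $\phi$ in them. By (4) and (3), respectively,

$$\mathbb E[L_G\phi]=L\phi+(1-D_\lambda^{-1})\langle h,\nabla\phi\rangle=L\phi+\lambda\mathbf 1_{\{p=1\}}A_{\rm S}\phi+o(\lambda),$$

$$\tfrac12\,\mathbb E[L_G^2\phi]=A_{\rm E}\phi+o(1).$$

Substituting into (9) completes the proof. □

The next lemma justifies applying invariance to the unbounded function $\phi$.

**Lemma 1 (Integrability).** *Under A2 and A4(a,b), $|\phi|\le W+C'$ for some constant $C'$.*

*Proof.* We have $W=V^k$, $A_{\rm S}\phi=o(W)$ and $S\to\infty$. So, outside some closed ball $B$ centered at the origin,

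$$|\langle h,\nabla\phi\rangle|<2kc_IV^k\le2kV^{k-1}I=\langle h,\nabla W\rangle .$$

From a point $x\notin B$, a small move in the direction $-h(x)$ thus decreases $\|x\|$ and increases both functions $\pm\phi-W$. On every larger concentric closed ball, these functions must therefore attain their maxima in $B$. □

*Proof of Theorem 2.* Proposition 3, definition (7) and the Poisson equation give

$$R_\lambda\phi-\phi=\lambda\big(f-\pi_\beta(f)\big)+\lambda^2A\phi+\mathcal E_\lambda .$$

By Lemma 1 and invariance, the left side is $\pi_\lambda$-integrable with integral zero. By A4(b,c), $A\phi$ is integrable and $\pi_\lambda(|\mathcal E_\lambda|)=o(\lambda^2)$. Hence $f$ is integrable, and

$$\pi_\lambda(f)-\pi_\beta(f)=-\lambda\,\pi_\lambda(A\phi)+o(\lambda).$$

Proposition 2 with $g=A\phi$ yields (6). □

## B THE TAIL HYPOTHESES

The proof above uses the source's hypotheses A3(c) and A4(c). Formula (9) also shows that the first is redundant, and that the second follows from moment bounds.

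### B.1 REMOVING WEIGHTED GENERATOR CONSISTENCY

**Proposition 4.** *Theorem 2 holds without A3(c).*

*Proof.* That clause was used only to show that the limit $\mu$ in Appendix A.3 satisfies $\mu(L\psi)=0$ for $\psi\in C_c^\infty$.

The degree-four Taylor remainder of $\psi$ at displacement $u$ is $O(\|u\|^4)$, uniformly in the base point. Also $0\le1-D_\lambda^{-1}\le K\lambda S$. Thus (9), with $\psi$ in place of $\phi$, gives $R_\lambda\psi-\psi=\lambda L\psi+O(\lambda^2)$ uniformly on the support of $\psi$.

If $\psi\ge0$, then $R_\lambda\psi-\psi\ge0=L\psi$ off the support. So $R_\lambda\psi-\psi\ge\lambda L\psi-C_\psi\lambda^2$ everywhere. Integrating against $\pi_\lambda$ and passing to the limit gives $\mu(L\psi)\le0$.

For general $\psi$, normalize so that $|\psi|\le1$. Let $\chi\in C_c^\infty$ be radial, radially nonincreasing and equal to one on the unit ball, and put $\chi_n=\chi(\cdot/n)$. For large $n$ we have $\chi_n\pm\psi\ge0$. We also have $L\chi_n\ge-C_\chi/n^2$, because $I>0$ wherever $\nabla\chi_n\ne0$. Therefore

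$$\pm\mu(L\psi)\le-\mu(L\chi_n)\le C_\chi/n^2\longrightarrow0 .\qquad\square$$

### B.2 VERIFYING THE REMAINDER CONDITION

**Proposition 5.** *Assume A1 and A4(a). Suppose that every moment of $\|H(x,Z)\|$ grows at most polynomially, and that $\sup_{0<\lambda\le\lambda_0}\pi_\lambda(V^k)<\infty$ for every $k$. Then A4(b,c) hold with $W=V^k$ for all large $k$.*

*Proof.* The matrix $M_2$ is continuous, by A1 and the fourth-moment bound. So $A_{\rm E}\phi$ and $A_{\rm S}\phi$ are continuous with polynomial growth, which gives (b).

For (c), it suffices to show that $\lambda^{-2}\mathcal E_\lambda$ tends to zero locally uniformly and is bounded by a fixed multiple of a power of $V$. It then tends to zero in $\|\cdot\|_{V^k}$ for every larger power $k$.

Let $\lambda\le1$ and $Y=\|H(x,Z)\|+\sqrt{2/\beta}\,\|\xi\|$. The increment has norm at most $\sqrt\lambda\,Y$, so Taylor's theorem gives

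$$\lambda^{-2}\big|R_\lambda(\phi-T_x)(x)\big|\le\mathbb E\Big[Y^4\sup_{\|u\|\le\sqrt\lambda Y}\|\nabla^4\phi(x+u)-\nabla^4\phi(x)\|\Big].$$

The integrand has a second moment of polynomial growth in $x$, uniformly in $\lambda$. It tends to zero in probability, uniformly for $x$ in compact sets. Its expectation therefore has both required properties.

For the rest of $\mathcal E_\lambda$, put $q=2$ if $p=1$ and $q=p$ otherwise. For all $a\ge0$,

$$\big|(1+a^p)^{-1/p}-1+\mathbf 1_{\{p=1\}}a\big|\le a^q .$$

Combined with $1-D_\lambda^{-1}\le K\lambda S$, this bounds the terms dropped from (9) by $\lambda^{1+q}+\lambda^3$ times a fixed polynomial in $\|x\|$. Since $q>1$, both properties hold for these terms too. □
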